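# Optimal Orthonormal Representations Are Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal representations embed a graph on the unit sphere, and the best margin they attain is determined by the Lovász $\vartheta$ function. An optimal representation can be computed in polynomial time, but the known guarantees require polynomially many sequential steps. We show that polylogarithmically many steps cannot suffice unless P = NC, even for very crude approximations. For every fixed $\varepsilon\in(0,1/4)$, it is P-complete to distinguish $n$-vertex graphs with $\vartheta\le n^{\varepsilon}$ from those with $\vartheta\ge n^{1/2-\varepsilon}$.

For SPORE, the spectral norm regularized embedding problem of Shivanna et al., we determine the exact exponent. With SVM parameter $C\ge1$ and regularization weight $1\le\beta\le n$, the identity kernel, which ignores the graph, is an $O(\sqrt{n/\beta})$-approximation. Improving on it by a factor $n^{\varepsilon}$ is P-hard.

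Both results come from a gap amplification that turns a semidefinite program with an inverse-polynomial gap into an unweighted graph with a gap of almost $\sqrt n$.

## 1 Introduction

Kernel methods on a graph begin by choosing an embedding of its vertices. A natural family to choose from is that of orthonormal representations [21], in which non-adjacent vertices receive orthogonal unit vectors. Optimizing the SVM margin over this family gives the Lovász $\vartheta$ function [15].

Let $G$ be a simple graph on $[n]$ with labels $y\in\{\pm1\}^n$. The Gram matrices of its orthonormal representations form the set

$$\mathcal K(G)=\{K\succeq0 : K_{ii}=1,\ K_{ij}=0\text{ for distinct non-adjacent }i,j\}.$$

Shivanna et al. [24] proposed to select an embedding by solving the SPORE problem

$$\Psi_{C,\beta}(G)=\min_{K\in\mathcal K(G)}g(K),\qquad g(K)=\omega_C(K,y)+\beta\lambda_1(K),\tag{1}$$

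where $\omega_C(K,y)=\max_{0\le\alpha_i\le C}\ \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}$. They raised the question of computing optimal embeddings efficiently, and gave a first-order method whose convergence bound has constants polynomial in $n$.

One might hope that a better method would remove this dependence. Positive semidefinite programs (SDPs), for example, can be approximated in polylogarithmically many rounds of linear algebra [14]. We show that orthonormal representations admit no such method unless every polynomial-time computation can be parallelized.

**Contributions.**

- Approximating $\vartheta$ within a factor $n^{1/2-\varepsilon}$ is P-hard under deterministic logspace reductions (Theorem 1). The same holds for the vector chromatic number and for Szegedy's variant of $\vartheta$.
- For $1\le\beta\le n$ and every $C$, no NC algorithm for SPORE beats the guarantee of the identity kernel by a factor $n^\varepsilon$, unless P = NC (Theorem 2).
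- We give a reduction from bounded SDPs to $\vartheta$ that amplifies an inverse-polynomial gap to $n^{1/2-\varepsilon}$ (Section 4). Its dual certificate is built by polynomial extrapolation.

**Notations.** We write $I$ for the identity, $J$ for the all-ones matrix, $\lambda_1$ for the largest eigenvalue and $\|\cdot\|$ for the spectral or Euclidean norm. The set $\mathbb N$ contains $0$, and $|c|$ is the sum of the entries of a vector $c$ over $\mathbb N$. The falling factorial is $(x)_m$. NC is the class of problems with uniform circuits of polynomial size and polylogarithmic depth.

**Related work.** The function $\vartheta$ can be approximated to any precision in polynomial time [10], and in sublinear parallel time by interior point methods [2]. Chan et al. [3] reach additive error $\delta$ with $O(\vartheta^2n^2\delta^{-2}\log n)$ matrix exponentials. Positive SDPs [14] and the basic SDP of a constraint satisfaction problem [20] have approximation schemes in NC.

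Approximating general linear programs is P-hard [22, 23]. However, the usual encodings of a circuit can be fooled by exponentially small violations of the constraints; see [13] for an example. The program for $\vartheta$ has no such sensitivity, since $\mathcal K(G)$ is bounded and contains $I$ well inside its relative interior. Kalai et al. [16] obtain robust hardness for linear programs under quasi-polynomial reductions. We know of no published P-hardness result for $\vartheta$.

Our preparatory Lemma 3 is assembled from known ideas, and we claim no novelty for it. These are the space-efficient sum-check [8], layer-by-layer verification of a circuit [9, 17], expander walks [1] and moment matrices [19]. The new step is the passage from SDPs to graphs. Its certificates are in the tradition of Delsarte [5], and sampling the vertices of a product construction follows Feige [7].

**Preliminaries.** By [21, Theorem 3 and Corollary 2],

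$$\vartheta(G)=\min\{t>0: K\succeq J/t\text{ for some }K\in\mathcal K(G)\},\qquad \vartheta(G)\,\vartheta(\bar G)\ge n,\tag{2}$$

where $\bar G$ is the complement of $G$. The inequality can be strict. We use only the formulation (1) from [24], and none of its statistical claims.

A *circuit* is a list of Boolean gates, each a constant or a function of at most two earlier gates. It *accepts* if the last gate has value 1, and *rejects* otherwise. Deciding acceptance is P-complete [18].

## 2 Hardness of Computing Orthonormal Embeddings

The main result produces a good embedding of either a graph or its complement, according to the outcome of an arbitrary computation. It is proved in Section 4.

**Theorem 1** (Gap theorem). *Fix $\varepsilon\in(0,1/4)$. There is a logspace algorithm that maps a circuit with $s$ gates to a simple graph $G$ on $n\ge s$ vertices such that:*

*(a) if the circuit accepts, some $K\in\mathcal K(G)$ satisfies $K\succeq n^{-\varepsilon}J$;*

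*(b) if the circuit rejects, some $K\in\mathcal K(\bar G)$ satisfies $K\succeq n^{-1/2-\varepsilon}J$ and $\lambda_1(K)\le\sqrt n$.*

*In particular, it is P-complete to distinguish $\vartheta(G)\le n^{\varepsilon}$ from $\vartheta(G)\ge n^{1/2-\varepsilon}$. It is also P-complete to distinguish $\vartheta(\bar G)\ge n^{1-\varepsilon}$ from $\vartheta(\bar G)\le n^{1/2+\varepsilon}$.*

The last two assertions follow from (a), (b) and (2), with membership in P given by [10].

Consider any iterative method whose individual steps lie in NC, such as matrix products, linear solves and entrywise updates. Unless P = NC, polylogarithmically many steps cannot approximate $\vartheta$ within $n^{1/2-\varepsilon}$. If $n^{o(1)}$ steps sufficed, every problem in P would have polynomial-size circuits of subpolynomial depth. Likewise, an approximation in polylogarithmic space would place all of P in polylogarithmic space.

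**Remarks.** Szegedy's $\vartheta^+$ is obtained from (2) by also requiring nonnegative entries. Schrijver's $\vartheta'$ is obtained by relaxing $K_{ij}=0$ to $K_{ij}\le0$, and $\vartheta'(\bar G)$ is the vector chromatic number of $G$. In case (a), the entrywise square $K\circ K$ is nonnegative and dominates $n^{-2\varepsilon}J$, so $\vartheta^+(G)\le n^{2\varepsilon}$. Its inner product with any matrix feasible for $\vartheta'(\bar G)$ is at most $n$, so $\vartheta'(\bar G)\ge n^{1-2\varepsilon}$. Case (b) is covered by $\vartheta'\le\vartheta\le\vartheta^+$. Both variants are therefore as hard to approximate as stated for $\vartheta$.

## 3 The Approximation Threshold for SPORE

We take all vertices to be labelled. If only a set $S$ is labelled, (1) has the same value as on the induced graph $G[S]$, because a kernel on $S$ can be extended by an identity block. The result below then holds with $|S|$ in place of $n$.

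**Theorem 2.** *Let $C>0$ and $0\le\beta\le n$, both possibly depending on $n$, and put*

$$\rho=\min(C,1)\sqrt{n/\max(\beta,1)}.$$

*(i) If $\beta\ge1$, then $g(I)\le(\rho+2)\,\Psi_{C,\beta}(H)$ for every $n$-vertex graph $H$ and all labels.*

*(ii) For every fixed $\varepsilon>0$, it is P-hard to find $K\in\mathcal K(H)$ with $g(K)\le\rho\,n^{-\varepsilon}\,\Psi_{C,\beta}(H)$. One call to such a procedure decides circuit acceptance in logspace.*

*Proof.* Conjugation by $\operatorname{diag}(y)$ preserves $\mathcal K(H)$, $I$ and $\lambda_1$, so take all labels to be $1$. Write $\bar C=\min(C,1)$ and $\bar\beta=\max(\beta,1)$. The definition of $\omega_C$ gives

$$\omega_C(K)\ge an-\tfrac12a^2\langle J,K\rangle\ \ (0\le a\le C),\qquad \omega_C(K)\le t/2\ \text{ if }K\succeq J/t.\tag{3}$$

(i) We have $g(I)\le\bar Cn+\beta$. Let $K\in\mathcal K(H)$, $\lambda=\lambda_1(K)\ge1$ and $a=\min(\bar C,1/\lambda)$. By (3), $g(K)\ge an/2+\beta\lambda$. If $a=\bar C$, then $g(I)\le2g(K)$. Otherwise $g(K)\ge n/(2\lambda)+\beta\lambda\ge\max(\sqrt{\beta n},\beta)$, so $g(I)\le(\rho+1)g(K)$.

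(ii) Apply Theorem 1 with a parameter $\delta\le\min(\varepsilon/3,1/5)$ whose reciprocal is an integer. Pad the circuit so that $n$ is large. Let $H=\bar G$, and let $\hat K$ be the returned kernel.

If the circuit accepts, the matrix $K$ of (a) gives $n=\langle K,\hat K\rangle\ge n^{-\delta}\langle J,\hat K\rangle$. Thus $\langle J,\hat K\rangle\le n^{1+\delta}$.

If it rejects, take $K$ from (b) and evaluate $g$ at $(1-\theta)I+\theta K$ with $\theta=\bar\beta^{-1/2}$. By (3),

$$\Psi_{C,\beta}(H)\le\tfrac12n^{\delta}\sqrt{\bar\beta n}+\bar\beta+\sqrt{\bar\beta n}\le3n^{\delta}\sqrt{\bar\beta n}.$$

Hence $g(\hat K)\le3\bar Cn^{1-2\delta}$. If $\langle J,\hat K\rangle\le n^{1+\delta}$, then (3) with $a=\bar Cn^{-\delta}$ would give $g(\hat K)\ge\bar Cn^{1-\delta}/2$, a contradiction for large $n$. So the sum of the entries of $\hat K$ decides acceptance. $\square$

## 4 From Circuits to Orthonormal Representations

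### 4.1 Group programs

We start from an SDP that tolerates inverse-polynomial errors (supplementary material, Section A).

**Lemma 3.** *From a circuit with $s$ gates one can compute in logspace a number $R=s^{O(1)}$ and $s^{O(1)}$ symmetric matrices $A_j$ of order $d=s^{O(1)}$, with integer entries in $[-2,2]$, such that:*

- *if the circuit accepts, some $X\succeq0$ of trace $1$ has $\langle A_j,X\rangle=0$ for all $j$;*
- *if it rejects, every $X\succeq0$ has $\operatorname{tr}X\le R\max_j|\langle A_j,X\rangle|$.*

We need a sparse and homogeneous form of this program. Let $\Gamma$ be a finite group, and call the elements of $\mathcal T=[B]\times\Gamma$ *types*. A vector $f\in\mathbb R^{\mathcal T}$ is *symmetric* if $f(b,\gamma)=f(b,\gamma^{-1})$ for all $b,\gamma$. It then defines symmetric matrices

$$f[b]=\big(f(b,\gamma\gamma'^{-1})\big)_{\gamma,\gamma'\in\Gamma},\qquad b\in[B].$$

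Call $f$ *positive* if it is symmetric and $f[b]\succeq0$ for all $b$.

A *group program of size $N$* consists of $B$, the multiplication table of $\Gamma$, and symmetric vectors $a_0,\dots,a_p\in\mathbb N^{\mathcal T}$. We require that $B,|\Gamma|,p\le N$, that $|\Gamma|$ is a power of two, and that $|a_0|=1$ and $|a_j|\le4$. The program is

- *feasible* if some positive $f$ with $\|f\|_\infty\le N$ has $\langle f,a_0\rangle=-1$ and $\langle f,a_j\rangle=0$ for $j\ge1$;
- *refutable* if some $\zeta\in\mathbb R^p$ with $\|\zeta\|_1\le N$ has $\big(\sum_{j\ge1}\zeta_ja_j\big)[b]\succeq I$ for all $b$.

**Lemma 4** (Section B). *From a circuit with $s$ gates one can compute in logspace a group program of size $s^{O(1)}$ that is feasible if the circuit accepts and refutable if it rejects.*

### 4.2 The collision graph

Fix $k=\lceil2/\varepsilon\rceil$, and then an integer $\kappa$ that is large in terms of $k$. Increase $N$ so that it is a power of two, at least $s$, and large in terms of $k$ and $\kappa$. Put

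$$L=N^{\kappa},\qquad q=N^2L,\qquad n=L^{2k},\qquad\Omega=[q]\times\Gamma,\qquad\mathcal I=[B]\times[L].$$

Here and in Sections C to E, constants in $O(\cdot)$ depend on $k$ but **not on $\kappa$**. Each quantity written $N^{O(1)}$ can therefore be assumed to be at most $L$.

A *word* is an element of $\Omega^{\mathcal I}$. The first coordinate $b(i)$ of a position $i\in\mathcal I$ is its *block*. Let $u,v$ be words with $u_i=(h,\gamma)$ and $v_i=(h',\gamma')$. Their *outcome* at $i$ is

$$o_i(u,v)=\begin{cases}\gamma\gamma'^{-1}&\text{if }h=h'\text{ (a collision)},\\ \bot&\text{otherwise.}\end{cases}$$

Their *pattern* $c(u,v)\in\mathbb N^{\mathcal T}$ counts, for each type $(b,\gamma)$, the positions of block $b$ with outcome $\gamma$. Let

$$\mathcal P=\Big\{a_0+\sum_{j=1}^pm_ja_j:\ m\in\mathbb N^p,\ |m|\le k\Big\}.$$

Then $|\mathcal P|\le(N+1)^k$, and each $c\in\mathcal P$ is symmetric with $|c|\le4k+1$. In particular, $c(u,v)\in\mathcal P$ if and only if $c(v,u)\in\mathcal P$.

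**Algorithm 1** (The reduction).

1. Compute the group program of Lemma 4 and the set $\mathcal P$.
2. Compute words $u^1,\dots,u^n$ by Lemma 7 below.
3. Output the graph $G$ on $[n]$ in which distinct $x,x'$ are non-adjacent exactly when $c(u^x,u^{x'})\in\mathcal P$.

To analyse $G$ we decompose the indicator of a pattern. For uniformly random words the outcomes are independent, with $\Pr[\gamma]=1/|\Omega|$ and $\Pr[\bot]=1-1/q$. Put $\chi(o,o')=\mathbb 1[o=o']/\Pr[o']-1$. Let $\mu_c$ be the uniform distribution on outcome sequences with pattern $c$. For $c\in\mathcal P$ and $T\subseteq\mathcal I$, define

$$\phi_{c,T}(u,v)=\mathbb E_{o'\sim\mu_c}\prod_{i\in T}\chi\big(o_i(u,v),o'_i\big).$$

All outcome sequences with a given pattern are equally likely. Expanding $\prod_i(1+\chi)$ therefore gives

$$\phi_c(u,v):=\sum_{T\subseteq\mathcal I}\phi_{c,T}(u,v)=\frac{\mathbb 1[c(u,v)=c]}{\Pr[\text{pattern}=c]}.\tag{4}$$

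Let $\phi_c^{\rm lo}=\sum_{|T|\le k}\phi_{c,T}$ and $\phi_c^{\rm hi}=\phi_c-\phi_c^{\rm lo}$. All these kernels are symmetric, because $c$ is. Moreover $\phi_c^{\rm lo}$ and $\phi_c^{\rm hi}$ are invariant under permuting positions within blocks, so they depend only on $c(u,v)$. We write $\|\cdot\|_{\rm op}$ for the norm of a kernel as an operator on $L^2(\Omega^{\mathcal I})$ with the uniform probability measure.

**Lemma 5** (Section C). *For $c\in\mathcal P$ and all words $u,v$,*

$$|\phi_c(u,v)|\le N^{O(1)},\qquad|\phi_c^{\rm lo}(u,v)|\le N^{O(1)}\big(1+|c(u,v)|\big)^k,\qquad\|\phi_c^{\rm hi}\|_{\rm op}=O(n^{-1/2}).$$

**Lemma 6** (Section D). *If the program is refutable, there are real weights $\nu_c$ with $\sum_{c\in\mathcal P}|\nu_c|\le N^{O(1)}$ such that $\sum_c\nu_c\phi_c^{\rm lo}-1$ is a positive semidefinite kernel.*

**Lemma 7** (Section E). *One can compute words $u^1,\dots,u^n$ in logspace with the following property. For each $c\in\mathcal P$, the matrix $M_c$ with zero diagonal and off-diagonal entries $\phi_c^{\rm hi}(u^x,u^{x'})$ satisfies $\|M_c\|\le N^{O(1)}L^2\sqrt n$.*

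Lemma 6 is the source of the amplification. The kernel $\phi^{\rm lo}_c$ is a polynomial of degree $k$ in $c$, and $\mathcal P$ is an interpolation set for such polynomials on its affine span. A refutation shows that this span contains a point deep inside the positive cone. Extrapolating to that point makes the first $k$ levels positive at once, at a cost that does not depend on $L$.

*Proof of Theorem 1.* We use one observation twice. Suppose $Q\succeq J$ vanishes on the non-edges of a graph $H$ and has diagonal entries at most $t$. Raising the diagonal to $t$ and dividing by $t$ gives $K\in\mathcal K(H)$ with $K\succeq J/t$.

(a) Let $f$ be a feasible solution and put

$$Q_{xx'}=1+\langle f,c(u^x,u^{x'})\rangle=1+\sum_{i\in\mathcal I}\big(I_q\otimes f[b(i)]\big)(u^x_i,u^{x'}_i).$$

The second expression shows that $Q\succeq J$. Since $\langle f,c\rangle=-1$ on $\mathcal P$, the matrix $Q$ vanishes on the non-edges of $G$. Its diagonal entries are at most $1+N^2L\le L^2\le n^{\varepsilon}$.

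(b) Take the weights of Lemma 6 and put

$$Q=\Big(\sum_c\nu_c\phi_c^{\rm lo}(u^x,u^{x'})\Big)_{x,x'}+\sum_c\big(\nu_cM_c+|\nu_c|\,\|M_c\|\,I\big).$$

The first matrix dominates $J$ and the second is positive semidefinite, so $Q\succeq J$.

Off the diagonal, $Q_{xx'}=\sum_c\nu_c\phi_c(u^x,u^{x'})$. By (4) this vanishes on the edges of $G$, which are the non-edges of $\bar G$. By Lemma 5 its absolute value is at most $N^{O(1)}\le L$.

By Lemmas 5 and 7, and since $L^k=\sqrt n$, the diagonal entries are at most

$$N^{O(1)}(1+BL)^k+N^{O(1)}L^2\sqrt n\le t:=L^3\sqrt n\le n^{1/2+\varepsilon}.$$

The resulting $K\in\mathcal K(\bar G)$ satisfies $K\succeq J/t$. Its absolute row sums give $\lambda_1(K)\le1+nL/t\le\sqrt n$. $\square$

## 5 Conclusion

Finding an orthonormal representation with even a roughly optimal margin is as hard to parallelize as any polynomial-time computation. For SPORE with $1\le\beta\le n$, the identity kernel attains the best approximation exponent possible in NC, unless P = NC. For $\vartheta$ itself, ratios between $n^{1/2}$ and the trivial ratio $n$ remain open. Our results concern depth and space, and do not exclude faster sequential algorithms.

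# Supplementary Material

## A Proof of Lemma 3

We attach a short fingerprint to each prefix of the computation. A low-degree argument then shows that a correct fingerprint forces the next one to be correct, with an additive loss only.

### A.1 The program

Assume $s$ is large. Let $h=\lceil\sqrt{\log s}\rceil$, let $m$ be the least even integer with $h^m\ge s$, and let $\ell=6m$. Choose a prime field $\mathbb F$ with $2mh^2\le|\mathbb F|\le4mh^2$. Then $|\mathbb F|=h^{O(1)}$, and $|\mathbb F|^{\ell}$ and $|\mathbb F|^h$ are $s^{O(1)}$.

The explicit Margulis–Gabber–Galil graph on $\mathbb Z_M^2$ is 8-regular, with nontrivial eigenvalues at most $5\sqrt2$ in absolute value [12, Theorem 8.2]. Take $M=|\mathbb F|^{m/2}$ and an $O(\log h)$-th power. This gives an $h^{O(1)}$-regular multigraph on $\mathbb F^m$ whose symmetric transition matrix $W$ satisfies

$$W^2\preceq J/|\mathbb F|^m+I/(2h).\tag{5}$$

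It has $s^{O(1)}$ walks of at most $\ell$ steps.

The *registers* are the gates, with values in $\{0,1\}\subseteq\mathbb F$, one register defined to be $0$, and the following $\mathbb F$-valued registers. Identify $[h]^m$ with $[h^m]$. For $i\in[s]$, let $z_0^i(j)$ stand for gate $j$ if $j\le i$, and for the zero register otherwise. For $0\le t<m$, $r\in\mathbb F^t$ and $j\in[h]^{m-t-1}$, define

$$z^i_{t+1}(r,\xi;\,j)=\sum_{l=1}^h\xi^{l-1}z^i_t(r;\,l,j),\qquad\xi\in\mathbb F.\tag{6}$$

The definitions give each register a *true value*. A *cell* is a set of registers of one of three kinds:

1. a gate, or the zero register, together with its arguments;
2. all registers occurring in (6) for fixed $i,t,r,j$;
3. for fixed $i$, the registers $z^i_m(r)$ along a walk of at most $\ell$ steps.

A *$w$-scope* is a union of at most $w$ cells. An assignment to a scope is *legal* if it satisfies every definition lying inside the scope and gives gate $s$, if present, the value 1. There are $s^{O(1)}$ 8-scopes. Each has $s^{O(1)}$ legal assignments, since on a cell of the second kind these are determined by $h$ values. All of them can be enumerated in logspace.

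The matrix $X$ has a row for each pair $(U,\sigma)$, where $U$ is a 4-scope and $\sigma$ is legal on $U$. It has a further row for each legal assignment $\sigma$ of each 8-scope $U$, and the diagonal entry in that row is denoted $p_U(\sigma)$. We impose two families of equations:

- **(E1)** $X_{(U,\sigma),(U',\sigma')}$ equals $p_{U\cup U'}(\sigma\cup\sigma')$ if $\sigma\cup\sigma'$ is a legal assignment, and equals $0$ otherwise.
- **(E2)** $p_U$ and $p_{U'}$ have the same marginal on $U\cap U'$.

After doubling, these have the form required by the lemma. If the circuit accepts, the true values are legal. Their indicator vectors give a nonzero positive semidefinite solution, which we scale to trace 1.

### A.2 A positivity rule

Suppose the circuit rejects. Let $X\succeq0$, $\eta=\max_j|\langle A_j,X\rangle|$ and $\pi=p_\emptyset\ge0$. Write $a\lesssim a'$ for $a\le a'+\eta s^{O(1)}$. By (E1) and (E2), $\operatorname{tr}X\le s^{O(1)}(\pi+\eta)$. It therefore suffices to prove $\pi\lesssim0$.

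For each register $v$, let the variable $x_v$ indicate that $v$ is assigned its true value. We work with polynomials modulo $x_v^2=x_v$. For each set $S$ contained in an 8-scope, fix such a scope $U$ and put

$$\tilde{\mathbb E}[x_S]=\sum_\sigma p_U(\sigma)x_S(\sigma),\qquad x_S=\prod_{v\in S}x_v.$$

Take $U=\emptyset$ when $S=\emptyset$, and extend linearly. By (E2), another choice of $U$ changes $\tilde{\mathbb E}[x_S]$ by at most $\eta s^{O(1)}$.

**Claim 1.** *Let $P$ have its variables in a 2-scope $U_0$ and be nonnegative on the legal assignments of $U_0$. Let each monomial of $F$ lie in some 2-scope. If the coefficients of $P$ and $F$ have $\ell_1$ norm $s^{O(1)}$, then $\tilde{\mathbb E}[PF^2]\gtrsim0$.*

*Proof.* Write $F=\sum_SF_Sx_S$ and choose 4-scopes $U_S\supseteq U_0\cup S$. With $\mathbf e$ denoting coordinate vectors, put

$$v=\sum_SF_S\sum_{\sigma\text{ legal on }U_S}\sqrt{P(\sigma)}\;x_S(\sigma)\,\mathbf e_{(U_S,\sigma)}.$$

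By (E1), the nonnegative number $v^\top Xv$ is within $\eta s^{O(1)}$ of

$$\sum_{S,S'}F_SF_{S'}\sum_\sigma p_{U_S\cup U_{S'}}(\sigma)P(\sigma)x_{S\cup S'}(\sigma).$$

By (E2), this is within $\eta s^{O(1)}$ of $\tilde{\mathbb E}[PF^2]$. $\square$

The rest of the proof adds polynomially many instances of Claim 1 with polynomially bounded nonnegative multipliers. The total error thus remains $\eta s^{O(1)}$.

### A.3 A correct fingerprint excludes a wrong gate

Fix $i$. For $r\in\mathbb F^m$, let $e(r)$ be the variable of $z^i_m(r)$, and let $\bar e=\mathbb E_re(r)$. Define

$$F_0(r)=e(r),\qquad F_{t+1}(r)=e(r)\,(WF_t)(r),\qquad\Phi_i=\mathbb E_rF_\ell(r).$$

Each of these is an average of monomials lying in cells of the third kind. Let $b_j=1-x_{\text{gate }j}$.

**Claim 2.** *For $j\le i$ we have $\tilde{\mathbb E}[b_j\Phi_i]\lesssim\theta\pi$, where $\theta=h^{-3m}\le s^{-3}$.*

*Proof.* Write $b=b_j$ and $j=(j_1,\dots,j_m)$. For $r\in\mathbb F^t$, let $e_t(r)$ be the variable of $z_t^i(r;j_{t+1},\dots,j_m)$. The polynomial

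$$P_{t,r}=e_t(r)+\frac1{2mh}-\mathbb E_\xi\, e_{t+1}(r,\xi)$$

is nonnegative on the legal assignments of a cell of the second kind. Indeed, if $e_t(r)=0$, the difference between the assigned and true values in (6) is a nonzero polynomial in $\xi$ of degree less than $h$. It vanishes on at most a fraction $h/|\mathbb F|\le1/(2mh)$ of the field. Since $be_0=0$, telescoping gives

$$b\Big(\frac1{2h}-\bar e\Big)=\sum_{t<m}\mathbb E_r\,bP_{t,r}.\tag{7}$$

Put $\tau_t=\tilde{\mathbb E}[b\,\mathbb E_rF_t(r)^2]$. For $t<\ell$,

$$\tau_{t+1}\lesssim\tilde{\mathbb E}\big[b\,\mathbb E_r(WF_t)(r)^2\big]\lesssim\tilde{\mathbb E}\big[b\,(\mathbb E_rF_t(r))^2\big]+\frac{\tau_t}{2h}\lesssim\tilde{\mathbb E}\big[b\,\bar e\,\mathbb E_rF_t(r)^2\big]+\frac{\tau_t}{2h}\lesssim\frac{\tau_t}h.$$

Each step applies Claim 1. The first takes $P=b(1-e(r))$. The second takes $P=b$ and writes the difference of the two sides of (5) as a sum of squares of linear forms. The third takes $P=b$ and uses the identity

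$$\bar e\,\mathbb E_rF_t(r)^2-(\mathbb E_rF_t(r))^2=\tfrac12\mathbb E_{r,r'}\big(e(r)F_t(r')-e(r')F_t(r)\big)^2,$$

which holds because $e(r)F_t(r)=F_t(r)$. The fourth multiplies (7) by $F_t(r)^2$.

Claim 1 with $F=1$ gives $\tau_0\lesssim\pi$ and $\tilde{\mathbb E}[b]\lesssim\pi$. Hence $\tau_\ell\lesssim\theta^2\pi$. Finally, averaging $\tilde{\mathbb E}[b(F_\ell(r)-\theta)^2]\gtrsim0$ over $r$ gives $2\theta\,\tilde{\mathbb E}[b\Phi_i]\lesssim2\theta^2\pi$. Divide by $2\theta$, noting that $1/\theta=s^{O(1)}$. $\square$

### A.4 Propagation along the circuit

Put $\Phi_0=1$. Two kinds of inequalities hold on the legal assignments of a cell. For each register, $1-x_v\le\sum_{v'}(1-x_{v'})$, where $v'$ ranges over its arguments. Along each walk, $1-\prod e(r)\le\sum(1-e(r))$.

Apply the second to the walks defining $\Phi_{i+1}$. Then apply the first down the $h$-ary trees given by (6), and once more at gate $i+1$ and at the zero register. This expresses

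$$3(\ell+1)\sum_{j\le i}b_j-(1-\Phi_{i+1})$$

as a nonnegative combination, of total weight $s^{O(1)}$, of polynomials admissible as $P$ in Claim 1.

Multiply by $\Phi_i$, which is an average of monomials, each equal to its own square. Claims 1 and 2 give

$$\tilde{\mathbb E}[\Phi_i-\Phi_i\Phi_{i+1}]\lesssim3(\ell+1)s\theta\pi.$$

Claim 1 also gives $\tilde{\mathbb E}[(1-\Phi_i)\Phi_{i+1}]\gtrsim0$. Combining the two and summing over $0\le i<s$ yields

$$\pi-\tilde{\mathbb E}[\Phi_s]\lesssim3(\ell+1)s^2\theta\pi.$$

Since the circuit rejects, $b_s=1$ on every legal assignment containing gate $s$. Thus $\tilde{\mathbb E}[\Phi_s]\lesssim\tilde{\mathbb E}[b_s\Phi_s]\lesssim\theta\pi$. For large $s$ we have $3(\ell+1)s^2\theta+\theta\le1/2$, and so $\pi\lesssim0$. $\square$

## B Proof of Lemma 4

Pad the program of Lemma 3 with diagonal entries constrained to vanish, so that $d\ge2$ is a power of two. Let $\Gamma$ consist of the matrices $\pm P_1\otimes\dots\otimes P_{\log_2d}$ with each factor among

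$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

This is a group of $2d^2$ signed permutation matrices, with $P^{-1}=P^\top=\pm P$. One representative from each pair $\pm P$ gives an orthogonal basis of the $d\times d$ matrices, with $\langle P,P\rangle=d$. Hence each nonzero constraint matrix $A$ can be written as

$$dA=P^{(1)}+\dots+P^{(r)},$$

with $r\le2d^3$ and each $P^{(t)}\in\Gamma$ a symmetric matrix.

Block 1 will represent $X$. For each constraint introduce new blocks $b_1,\dots,b_{2r}$, and write $\sigma_t=f(b_t,I)$ and $\sigma_0=0$. Impose

$$\sigma_t=\sigma_{t-1}+f(1,I)+f(1,P^{(t)})\ \ (t\le r),\qquad\sigma_t=\sigma_{t-1}-f(1,I)\ \ (r<t\le2r),\qquad\sigma_{2r}=0.\tag{8}$$

Also impose $f(b,P)+f(b,-P)=0$ for all $b,P$. In (8), move all terms to one side and replace each $-f(b,P)$ by $f(b,-P)$. Every equation then reads $\langle f,a_j\rangle=0$, with $a_j\in\mathbb N^{\mathcal T}$ symmetric and $|a_j|\le4$. Let $a_0$ be the indicator of the type $(1,-I)$.

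**Accepting circuits.** Put $f(1,P)=\langle X,P\rangle$. Then $f[1]$ is the Gram matrix of the matrices $X^{1/2}P$, and $|f(1,P)|\le f(1,I)=1$. The recurrences in (8) give $0\le\sigma_t\le2r$ and $\sigma_{2r}=d\langle A,X\rangle=0$. Setting $f(b_t,P)=\sigma_t\operatorname{tr}(P)/d$ completes a feasible solution.

**Rejecting circuits.** Let $f$ be positive and let $\eta=\max_{j\ge1}|\langle f,a_j\rangle|$. Put $X=\frac1{2d}\sum_Pf(1,P)P$, a symmetric matrix. For every vector $v$,

$$2d|\Gamma|\,v^\top Xv=\sum_{P,P'}f(1,PP'^{-1})\,\langle P^\top v,P'^\top v\rangle\ge0,$$

so $X\succeq0$. Also $\langle X,P\rangle=\frac12\big(f(1,P)-f(1,-P)\big)$, which is within $\eta$ of $f(1,P)$.

Summing (8) gives $|\langle A,X\rangle|\le\eta s^{O(1)}$ for each constraint. By Lemma 3, $\operatorname{tr}X$ is at most $\eta s^{O(1)}$, and hence so is $f(1,I)$. Positivity gives $|f(1,P)|\le f(1,I)$, so (8) bounds each $\sigma_t$ in the same way. We conclude that, for some $R'=s^{O(1)}$ and all positive $f$,

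$$\sum_bf(b,I)\le R'\max_{j\ge1}|\langle f,a_j\rangle|.$$

Apply the minimax theorem to the $\ell_1$ ball of radius $R'$ and the compact convex set of positive $f$ with $\sum_bf(b,I)=1$. We obtain $\zeta$ with $\|\zeta\|_1\le R'$ such that $a=\sum_j\zeta_ja_j$ satisfies $\langle f,a\rangle\ge\sum_bf(b,I)$ for every positive $f$.

Given $b$ and $v\in\mathbb R^\Gamma$, take $f(b,P)=\sum_{P'}v(PP')v(P')$, and $f=0$ on the other blocks. This $f$ is positive, and the inequality becomes $v^\top a[b]v\ge\|v\|^2$. So the program is refutable once $N\ge R'$. $\square$

## C Proof of Lemma 5

**Pointwise bounds.** At least $(L/|c|)^{|c|}$ outcome sequences have pattern $c$. Each has probability at least $|\Omega|^{-|c|}(1-1/q)^{BL}\ge|\Omega|^{-|c|}/2$. Since $|\Omega|/L\le N^3$, equation (4) gives $|\phi_c|\le N^{O(1)}$.

For every $S\subseteq\mathcal I$, sampling without replacement within blocks gives

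$$\Pr_{o'\sim\mu_c}[o'_i\ne\bot\text{ for all }i\in S]\le(|c|/L)^{|S|}.\tag{9}$$

The quantity $|\chi(o,o')|$ is at most $1/L$ if neither outcome is a collision, equals $1$ if exactly one is, and is at most $|\Omega|$ if both are. Let $T_1\subseteq T$ be the set of positions at which $u,v$ collide. Summing (9) over the possible sets $S\subseteq T$ of collisions of $o'$ gives

$$|\phi_{c,T}(u,v)|\le\Big(1+\frac{|c|\,|\Omega|}L\Big)^{|T_1|}\Big(\frac{1+|c|}L\Big)^{|T\setminus T_1|}.$$

At most $|c(u,v)|^{t_1}(BL)^{t_0}$ sets $T$ have $|T_1|=t_1$ and $|T\setminus T_1|=t_0$. Summing over $t_0+t_1\le k$ proves the second bound.

**Operator bound.** For $\gamma\in\Gamma$, let $\Pi_\gamma$ be the $\Omega\times\Omega$ matrix indicating outcome $\gamma$. It is a permutation matrix. On $L^2(\Omega)$, the kernel $\chi(\cdot,o')$ acts as the matrix $D_{o'}$, where

$$D_\gamma=\Pi_\gamma-\frac J{|\Omega|},\qquad D_\bot=\frac{J-\sum_\gamma\Pi_\gamma}{|\Omega|-|\Gamma|}-\frac J{|\Omega|}.$$

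These matrices annihilate constants and preserve the space $V$ of mean-zero functions. On $V$ we have $D_\gamma=\Pi_\gamma$ and $\|D_\bot\|\le1/(q-1)\le1/L$.

In the orthogonal decomposition $L^2(\Omega^{\mathcal I})=\bigoplus_TV^{\otimes T}$, the kernel $\phi_{c,T}$ acts on $V^{\otimes T}$ as

$$E_T(c)=\mathbb E_{o'\sim\mu_c}\bigotimes_{i\in T}D_{o'_i},\tag{10}$$

and acts as zero on the other summands. Therefore $\|\phi_c^{\rm hi}\|_{\rm op}=\max_{|T|>k}\|E_T(c)\|$. Bound the norms of all but $k$ factors by 1, and apply (9) to the remaining ones. This gives $\|E_T(c)\|\le((1+|c|)/L)^k=O(n^{-1/2})$. $\square$

## D Proof of Lemma 6

**Polynomial dependence.** Let $1\le w=|T|\le k$. Substitute $D_o=D_\bot+\sum_\gamma\mathbb 1[o=\gamma](D_\gamma-D_\bot)$ into (10). This gives

$$L^wE_T(c)=\sum_{S\subseteq T}\ \sum_{\gamma\in\Gamma^S}\pi_{S,\gamma}(c)\ \bigotimes_{i\in S}(D_{\gamma_i}-D_\bot)\otimes\bigotimes_{i\in T\setminus S}(LD_\bot),\tag{11}$$

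where

$$\pi_{S,\gamma}(c)=L^{|S|}\Pr_{\mu_c}[o'_i=\gamma_i\text{ for all }i\in S]=\frac{L^{|S|}}{\prod_b(L)_{w_b}}\prod_{\tau\in\mathcal T}(c_\tau)_{w_\tau}.$$

Here $w_b$ counts the positions of $S$ in block $b$, and $w_\tau$ counts those with $(b(i),\gamma_i)=\tau$. The last expression is a polynomial in $c$ of degree $|S|$. We use it to define $E_T(c)$ for all $c\in\mathbb R^{\mathcal T}$.

**Extrapolation.** Let $\zeta$ be a refutation. Put

$$\Lambda=N^{2k+1},\qquad c^*=a_0+\Lambda\sum_j\zeta_ja_j.$$

Each $a_0[b]$ is zero or a symmetric permutation matrix, so $c^*[b]\succeq(\Lambda-1)I$. Also $\|c^*\|_1\le5\Lambda N\le L$.

For a polynomial $F$ on $\mathbb R^p$ of degree at most $k$, Newton's formula states that

$$F(z)=\sum_{|m|\le k}\Delta^mF(0)\prod_j\binom{z_j}{m_j}.\tag{12}$$

The forward difference $\Delta^mF(0)$ is a combination of values of $F$ at points $m'\in\mathbb N^p$ with $m'\le m$, and its coefficients have $\ell_1$ norm $2^{|m|}$. At $z=\Lambda\zeta$ there are at most $(N+1)^k$ terms, and each product of binomials is at most $(\Lambda N+k)^k$ in absolute value.

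We thus obtain weights with $\sum_{c\in\mathcal P}|\nu_c|\le N^{O(1)}$ such that $\sum_c\nu_cF(c)=F(c^*)$ for every polynomial $F$ on $\mathbb R^{\mathcal T}$ of degree at most $k$. In particular,

$$\sum_c\nu_c=1,\qquad\sum_c\nu_cE_T(c)=E_T(c^*)\quad(1\le|T|\le k).$$

The second identity shows that $E_T(c^*)$ is symmetric. Since $\phi_{c,\emptyset}=1$, it remains to prove $E_T(c^*)\succeq0$.

**Positivity.** Put $\Lambda_1=5\Lambda N$. As $L\ge\Lambda_1$, for nonempty $S$ we have

$$\pi_{S,\gamma}(c^*)=\prod_{i\in S}c^*(b(i),\gamma_i)+O\big(\Lambda_1^{|S|-1}\big).$$

The sum (11) has $O(N^k)$ terms. Each term with $S\ne T$ has norm $O(\Lambda_1^{w-1})$, because $\|LD_\bot\|\le1$. In a term with $S=T$, replacing every $D_{\gamma_i}-D_\bot$ by $D_{\gamma_i}$ costs $O(\Lambda_1^w/L)=O(\Lambda_1^{w-1})$. Hence, on $V^{\otimes T}$,

$$\Big\|L^wE_T(c^*)-\bigotimes_{i\in T}\sum_\gamma c^*(b(i),\gamma)\Pi_\gamma\Big\|=O\big(N^{2k}\Lambda^{w-1}\big)=O(\Lambda^w/N).$$

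Now $\sum_\gamma c^*(b,\gamma)\Pi_\gamma=I_q\otimes c^*[b]\succeq(\Lambda-1)I$. The tensor product therefore dominates $(\Lambda-1)^wI$, which exceeds the error for large $N$. $\square$

## E Proof of Lemma 7

### E.1 Independent words

We use the matrix Rosenthal inequality [4, Theorem A.1] in the following form. If $v_1,v_2,\dots$ are finitely many independent random vectors in a real Hilbert space of dimension at most $D$, where $D\ge3$, then

$$\Big(\mathbb E\Big\|\sum_xv_xv_x^\top\Big\|^k\Big)^{\frac1{2k}}\le\Big\|\sum_x\mathbb E\,v_xv_x^\top\Big\|^{\frac12}+O\big(\sqrt{k+\log D}\big)\Big(\mathbb E\max_x\|v_x\|^{2k}\Big)^{\frac1{2k}}.\tag{13}$$

Fix $c\in\mathcal P$ and write $\psi=\phi_c^{\rm hi}$ and $M=M_c$. Let the words $u^x$ be independent and uniform. For fixed $v$ and uniform $u$, the count $|c(u,v)|$ is binomial with mean $BL/q\le1/N$. Lemma 5 then gives $\|\psi(\cdot,v)\|_{L^{2k}}\le N^{O(1)}$.

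Since $M$ has zero diagonal, it equals four times the average, over all $S\subseteq[n]$, of its block $M_{S,S^c}$ padded with zeros. It suffices to bound one such block.

Let $Z$ be the Gram matrix of the functions $\psi(\cdot,u^x)\in L^2(\Omega^{\mathcal I})$ for $x\notin S$. These are independent random vectors of norm at most $N^{O(1)}$. The second moment operator of each is the square of the operator $\psi$. By (13) and Lemma 5,

$$(\mathbb E\|Z\|^k)^{1/2k}\le\sqrt n\,\|\psi\|_{\rm op}+N^{O(1)}\sqrt{BL\log|\Omega|}\le N^{O(1)}L.$$

Now condition on the words outside $S$. The rows of $M_{S,S^c}$ are then independent, each with second moment matrix $Z$. The length of each row has $2k$-th moment at most $(N^{O(1)}\sqrt n)^{2k}$. Apply (13) again, bound the maximum by the sum, and use $n^{1/2k}=L$ and $\log n\le N$. After removing the conditioning, we obtain

$$(\mathbb E\|M_{S,S^c}\|^{2k})^{1/2k}\le\sqrt n\,(\mathbb E\|Z\|^k)^{1/2k}+N^{O(1)}L\sqrt n\le N^{O(1)}L\sqrt n.$$

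Consequently

$$\mathbb E\operatorname{tr}M^{2k}\le n\,\mathbb E\|M\|^{2k}\le\big(N^{O(1)}L^2\sqrt n\big)^{2k}.\tag{14}$$

### E.2 Bounded independence

Put $d_0=2k^2\kappa+1$ and $d=2kd_0$. We show that (14) persists when the $nBL$ symbols $u^x_i$ are uniform and only $2d$-wise independent. The argument is a truncated inclusion–exclusion, as in [6].

The trace is a sum over at most $n^{2k}$ closed walks whose consecutive vertices are distinct. Fix one, and let $z$ list the $2k$ patterns of its steps. By Lemma 5, the walk contributes a function $F(z)$ with

$$|F(z)|\le A\,(1+|z|)^{2k^2},\qquad A=N^{O(1)}.$$

Let $F_0(z)=\sum_{|m|<d}\Delta^mF(0)\prod_j\binom{z_j}{m_j}$. By Newton interpolation, $F_0(z)=F(z)$ when $|z|<d$. When $|z|\ge d$, both are $O_d(A)\,|z|^d$ in absolute value. Therefore

$$|F(z)-F_0(z)|\le O_d(A)\binom{|z|}d.\tag{15}$$

Both $F_0$ and $\binom{|z|}d$ are polynomials in $z$ of degree at most $d$. Each coordinate of $z$ is a sum of functions of two symbols. Their expectations are thus the same under $2d$-wise and full independence.

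Under full independence, let $Y$ count the positions at which at least one step of the walk has a collision. Then $Y$ is binomial with mean at most $2k/N$, and $|z|\le2kY$. Hence

$$\mathbb E\binom{|z|}d\le\sum_{j\ge d_0}(2kj)^d\,\frac{(2k/N)^j}{j!}=O_d(N^{-d_0})=O_d(n^{-k}/N).$$

By (15), for large $N$ the two expectations of $F(z)$ differ by at most $An^{-k}$. The two expectations of the trace differ by at most $An^k$, so (14) continues to hold.

### E.3 Choosing the words in logspace

The size $|\Omega|$ is a power of two. Take the smallest binary field with at least $\max(nBL,|\Omega|)$ elements. Evaluate a random polynomial of degree less than $2d$ at $nBL$ distinct points, and truncate each value to $\log_2|\Omega|$ bits. This gives uniform $2d$-wise independent symbols from a seed of $O_\varepsilon(\log N)$ bits.

Enumerate the seeds and keep the first one minimizing $\sum_{c\in\mathcal P}\operatorname{tr}M_c^{2k}$. By (4) and the formula in (11), this quantity is a rational number given by a constant number of nested sums, products and quotients, each of polynomial length. Iterated addition, iterated multiplication and division of integers are in logspace [11], so the seeds can be compared in logspace. The computation does not require a solution or a refutation of the program.

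Each trace is nonnegative and $|\mathcal P|\le N^{O(1)}$. By (14), the chosen words satisfy

$$\|M_c\|\le\big(\operatorname{tr}M_c^{2k}\big)^{1/2k}\le N^{O(1)}L^2\sqrt n\qquad\text{for every }c\in\mathcal P.\qquad\square$$
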